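# Tracking an Unstable Scalar State over Gaussian Channels with Coded Noisy Feedback: A Log-Log Law for the Feedback Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a scalar Gauss–Markov state with pole $|a|>1$ across a Gaussian channel, when the receiver may send coded feedback across a second Gaussian channel. The expected power of every symbol is limited on both links. With noiseless feedback, the mean square error can be kept bounded exactly when the forward capacity exceeds $\ln|a|$. We show that the least feedback signal-to-noise ratio that preserves this threshold equals $\ln|a|+\ln^2|a|$ up to absolute constant factors. As $|a|\to\infty$, the required feedback capacity is $\log_2\ln|a|$ bits, to within $1+o(1)$ bits. We also determine all pairs of powers that permit a bounded error, to within a factor of 15 for every $|a|>1$ and a factor of $2+o(1)$ as $|a|\to\infty$. The lower bounds hold for all causal filters. The upper bounds use deterministic nonlinear filters whose memory and peak amplitude are unbounded.

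## Notation

| Symbol | Meaning |
|---|---|
| $x^t$ | The sequence $(x(0),\dots,x(t))$. |
| $\mathbf E$, $\Pr$ | Expectation and probability. |
| $h(\cdot)$, $I(\cdot\,;\cdot)$ | Differential entropy and mutual information, in nats. |
| $\lvert v\rvert$, $\langle u,v\rangle$ | Euclidean norm and inner product. |
| $s_+$ | The number $\max\{s,0\}$. |
| $\gamma$, $\Phi$ | The standard normal density and distribution function. |

## I. Introduction

### A. Background

A sensor observes the state of the system $x(t+1)=ax(t)+bw(t)$, with $|a|>1$, and describes it to an estimator over a Gaussian channel with signal-to-noise ratio (SNR) $S$. If the sensor sees the past channel outputs exactly, the mean square error can be kept bounded if and only if $S>a^2-1$ [1], [2].

Gattami [1] studied this problem with Gaussian noise on the feedback link. When the receiver returns its channel outputs, the error of his filters diverges. He therefore asked whether another feedback signal would allow tracking, and proposed returning the estimate $\hat x(t)$.

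An estimate that stays close to $x(t)$ has power of order $a^{2t}$, so no power-limited link can carry it. We therefore limit the feedback SNR to $S_{\rm f}$ and let the receiver choose the feedback signal freely. How large must $S_{\rm f}$ be for the noiseless threshold to survive? How much extra forward power is needed when $S_{\rm f}$ is smaller?

### B. Previous work

Sahai and Mitter [3], [4] showed that tracking is governed by the decay of the decoding error with delay. Their random tree codes track an unstable source without any feedback, at a forward SNR above the noiseless threshold. The impossibility statement for output feedback in [1] should thus be read as a statement about linear filters. No proof below relies on [1]. Vector sources with noiseless feedback are treated in [5].

With coded noisy feedback, linear schemes obey the bound of Elias [6], under which the received SNR grows only linearly with time. See [7] for recent designs that approach it. The modulo schemes of Ben-Yishai and Shayevitz [8] assume that the feedback SNR exceeds the forward SNR. For discrete channels, Draper and Sahai [9] used hashes and anytime codes on a noisy feedback link. Sahai [10] attained the perfect-feedback delay exponent at high rates over erasure channels with unreliable feedback.

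The closest work is that of Kim, Lapidoth and Weissman [11], who studied block codes over the same pair of links. They used rare retransmissions at high power, and proved that the error exponent remains finite. Their bounds grow linearly in $S_{\rm f}$. Since tracking calls for the exponent $2\ln|a|$, one might expect a feedback SNR of order $\ln|a|$ to suffice. We show that it does not when $|a|$ is large.

### C. Contributions

Put $\lambda=\ln|a|$. Let $S_{\rm f}^\star$ be the infimum of the feedback SNRs that allow a bounded error for every $S>a^2-1$. We prove that

$$
\max\Big\{2\lambda,\ \big(\sqrt\lambda-\tfrac12\big)_+^4\Big\}\ \le\ S_{\rm f}^\star\ \le\ \min\Big\{a^4-1,\ \frac{(1+\sqrt{2\lambda})^4}{1-a^{-2}}\Big\}. \tag{1}
$$

As $|a|\to\infty$, the two sides are asymptotic to $\lambda^2$ and $4\lambda^2$. The forward link must carry $\log_2|a|$ bits per step, while the feedback link needs a capacity of about $\log_2\ln|a|$ bits. We obtain (1) from inner and outer bounds on the whole region of pairs $(S,S_{\rm f})$.

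The following heuristic explains the square. An error that goes unnoticed for $d$ steps costs $e^{2\lambda d}$. The system must therefore withstand noise excursions with energy of order $\lambda$ per step. The forward and feedback signals together must then form a packing with squared distance of order $\lambda$ per step. Comparing volumes gives $SS_{\rm f}\gtrsim a^2\lambda^2$.

Our construction uses a single tree code [12] that spans both links. It is expurgated in the manner of Gallager [13], through a local optimality argument like that of Lovász [14]. We combine it with high-power retransmissions as in [11] and an adaptive quantizer as in [15].

The lower bounds rest on the cut-and-paste property of interactive protocols [16]. One of them adapts Pinsker's argument for nonblock codes [17], [18] and the averaging step of Blichfeldt's packing bound [19]. The other uses the monotone coupling from Talagrand's transportation inequality [20].

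## II. Preliminaries

**Definition 1.** For $S,S_{\rm f}>0$ and $r\ge0$, let
$$
D(r)=\min\{Se^{-2r_1}+S_{\rm f}e^{-2r_2}:\ r_1,r_2\ge0,\ r_1+r_2=r\}.
$$

**Proposition 1.** The function $D$ is continuously differentiable and log-convex, and $-D'\ge D$. Moreover,
$$
\max\{(S+S_{\rm f})e^{-2r},\ 2\sqrt{SS_{\rm f}}\,e^{-r}\}\le D(r)\le S+S_{\rm f}.
$$

*Proof.* By symmetry, assume $S\ge S_{\rm f}$. Then $D(r)=S_{\rm f}+Se^{-2r}$ while $e^{2r}\le S/S_{\rm f}$, and $D(r)=2\sqrt{SS_{\rm f}}\,e^{-r}$ afterwards. Thus $-D'/D$ is continuous, nonincreasing and at least 1. The displayed bounds follow from the definition. ∎

**Proposition 2 (Spherical caps).**

1. A cap of angular radius $\vartheta\le\pi/2$ occupies at most the fraction $\sin^{k-1}\vartheta$ of the unit sphere of $\mathbb R^k$.
2. For fixed $r>0$ and $k\to\infty$, this sphere can be covered by $e^{k(r+o(1))}$ caps of angular radius $\arcsin e^{-r}$.

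*Proof.* The convex hull of the cap lies in a ball of radius $\sin\vartheta$, and surface area is monotone on convex bodies. For the covering, see [21]. ∎

**Proposition 3.** Every real symmetric matrix is orthogonally similar to a matrix with constant diagonal.

*Proof.* See [22]. ∎

**Proposition 4 (Stein's identity).** Let $G$ be standard normal. If $f$ is increasing and continuously differentiable with $\mathbf E|Gf(G)|<\infty$, then $\mathbf E\,Gf(G)=\mathbf Ef'(G)$.

*Proof.* Write $f(G)-f(0)=\int_0^Gf'$ and apply Tonelli's theorem. ∎

**Proposition 5.** Let $\sigma\ge1$ be a random variable with finite mean, and put $g=\exp\mathbf E\ln\sigma$. Then
$$
\mathbf E\sigma\cdot\mathbf E\sigma^{-1}\le1+2(\mathbf E\sigma-g).
$$

*Proof.* The function $s-g/s+1-g-(1+g)\ln(s/g)$ vanishes at $s=g$ and has derivative $(s-1)(s-g)/s^2$. It is therefore nonnegative for $s\ge1$. Taking expectations gives $g\,\mathbf E\sigma^{-1}\le1+\mathbf E\sigma-g$. Since $\mathbf E\sigma\ge g$, we also have $(\mathbf E\sigma-g)\mathbf E\sigma^{-1}\le\mathbf E\sigma-g$. Add the two inequalities. ∎

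## III. Problem Formulation

Consider the system
$$
x(t+1)=ax(t)+bw(t),\qquad |a|>1,\quad b\ne0,
$$
together with the filters and channels
$$
\begin{aligned}
z(t)&=g_t(x^t,y_{\rm f}^{t-1}), & y(t)&=z(t)+n(t),\\
\phi(t)&=\phi_t(y^t), & y_{\rm f}(t)&=\phi(t)+n_{\rm f}(t),\\
\hat x(t)&=f_t(y^{t-1}).
\end{aligned}\tag{2}
$$
The variables $x(0),w(t),n(t),n_{\rm f}(t)$, for $t\ge0$, are independent, centered and Gaussian. The last three have variances $1$, $N>0$ and $N_{\rm f}>0$. The maps $g_t,\phi_t,f_t$ are arbitrary measurable functions, subject to
$$
\mathbf Ez(t)^2\le P,\qquad\mathbf E\phi(t)^2\le P_{\rm f}\qquad\text{for every }t, \tag{3}
$$
where $P,P_{\rm f}>0$. We write
$$
S=\frac PN,\quad S_{\rm f}=\frac{P_{\rm f}}{N_{\rm f}},\quad C=\tfrac12\ln(1+S),\quad C_{\rm f}=\tfrac12\ln(1+S_{\rm f}).
$$
After rescaling the signals, we may assume $N=N_{\rm f}=1$.

**Problem 1.** Let $J_T$ be the infimum of
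$$
\frac1T\sum_{t=1}^T\mathbf E|x(t)-\hat x(t)|^2
$$
over all filters satisfying (2)–(3). The filters may depend on $T$. Call $(S,S_{\rm f})$ *feasible* if $\sup_TJ_T<\infty$. Find the feasible pairs.

## IV. Main Results

### A. A Sufficient Condition

**Theorem 1.** Consider Problem 1 with $S>a^2-1$. Suppose that
$$
\sqrt{D(\lambda)}>2\sqrt\lambda+\sqrt2 \tag{4}
$$
or
$$
(1+S)(1+S_{\rm f})>a^6. \tag{5}
$$
Then there are filters satisfying (2)–(3), independent of the horizon, with $\sup_t\mathbf E|x(t)-\hat x(t)|^2<\infty$.

*Proof.* The proof is in the Appendix. ∎

Condition (4) is the one that yields the log-log law. Condition (5) is the plain random coding bound, and we use it only for small $|a|$.

### B. Necessary Conditions

**Theorem 2.** Consider Problem 1. If any of the inequalities
$$
S\ge a^2-1, \tag{6}
$$
$$
S+S_{\rm f}\ge a^2-1+2\lambda, \tag{7}
$$
$$
\sqrt{D(\lambda)}\ge\sqrt{2\lambda}-1/\sqrt2 \tag{8}
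$$
fails, then $J_T\ge e^{cT}$ for some $c>0$ and all large $T$.

*Proof.* The proof is in the Appendix. ∎

Inequality (6) is the familiar capacity condition. When $a^{-2}\le S_{\rm f}/S\le a^2$, conditions (8) and (4) become, respectively,
$$
SS_{\rm f}\ge a^2\big(\sqrt\lambda-\tfrac12\big)_+^4\qquad\text{and}\qquad SS_{\rm f}>a^2\big(1+\sqrt{2\lambda}\big)^4 .
$$

### C. Recovering the Noiseless Threshold

**Corollary 1.** The bounds (1) hold for every $|a|>1$. In particular, $S_{\rm f}^\star/(\lambda+\lambda^2)$ lies between two absolute positive constants. As $|a|\to\infty$,
$$
\log_2\lambda-o(1)\le\tfrac12\log_2(1+S_{\rm f}^\star)\le\log_2\lambda+1+o(1).
$$

*Proof.* The upper bounds follow from (5), and from (4) together with $D(\lambda)\ge2\sqrt{SS_{\rm f}}/|a|$.

For the lower bounds, let $S\downarrow a^2-1$ in (7) and (8). The first gives $S_{\rm f}\ge2\lambda$. This settles the case $\lambda\le9/4$, where $(\sqrt\lambda-\frac12)_+^4\le\lambda$.

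Now let $\lambda>9/4$, so that $S_{\rm f}>1$. If $S_{\rm f}\ge a^2$, then $S_{\rm f}\ge\lambda^2$ and we are done. Otherwise, take $e^{2r_2}=\sqrt{S_{\rm f}}$ in Definition 1. This gives $D(\lambda)\le2\sqrt{S_{\rm f}}$, and (8) yields $S_{\rm f}\ge(\sqrt\lambda-\frac12)^4$. ∎

### D. The Region of Feasible Powers

**Corollary 2.** Suppose that $(S,S_{\rm f})$ satisfies (6)–(8). Then $(\Gamma S,\Gamma S_{\rm f})$ is feasible in each of the following cases:

1. $\lambda>1/4$ and $\Gamma>(2\sqrt\lambda+\sqrt2)^2/(\sqrt{2\lambda}-1/\sqrt2)^2$. This bound tends to $2$ as $|a|\to\infty$.
2. $\Gamma>(a^6-1)/(a^2-1+2\lambda)$. This bound tends to $3/2$ as $|a|\to1$.
3. $\Gamma=15$.

*Proof.* In each case $\Gamma>1$, so $\Gamma S>a^2-1$. Scaling both SNRs by $\Gamma$ scales $D$ by $\Gamma$, so (8) gives (4) in case 1. In case 2, (7) gives (5).

For $\lambda\le1/2$, case 3 follows from case 2, because $a^4+a^2+1<12$. For $\lambda\ge1/2$, inequality (7) and Proposition 1 give $D(\lambda)\ge1$. Then (8) implies
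$$
2\sqrt\lambda+\sqrt2\le\sqrt{2D(\lambda)}+1+\sqrt2\le(1+2\sqrt2)\sqrt{D(\lambda)}<\sqrt{15D(\lambda)}.
$$
Thus the scaled pair satisfies (4). ∎

## V. Conclusions

Under expected power constraints, a noisy feedback link can preserve the noiseless tracking threshold of an unstable scalar system. For large $|a|$, a feedback capacity of $\log_2\ln|a|+O(1)$ bits is necessary and sufficient, and the feasible powers are determined to within about 3 dB.

The exact boundary remains open. The limit points of $S_{\rm f}^\star/\ln^2|a|$ as $|a|\to\infty$ are only shown to lie in $[1,4]$. Our filters use growing memory and rare large amplitudes, and we have not tried to make their error small. Peak constraints and vector systems are natural next problems.

## Appendix

### Proof of Theorem 1

Let $\ell$ be a large integer, and put
$$
s=\lceil\sqrt\ell\,\rceil,\qquad L=\ell+s+2,\qquad A=a^L,\qquad M=\lceil8|A|\rceil+1 .
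$$
Thus $\ln M=\ell(\lambda+o(1))$. The constants $\delta,\theta,\alpha,\alpha',\varepsilon,c_0,c_1$ below do not depend on $\ell$.

Steps 1–5 convey one symbol from $\{1,\dots,M\}$ every $L$ time steps. Step 6 produces these symbols from the state.

**Step 1: The tests.** Let $0<\delta<\min\{C-\lambda,C_{\rm f}\}$. A *label* is a pair $c=(X,Y)$ of vectors in $\mathbb R^\ell$ with $|X|^2=\ell S$ and $|Y|^2=\ell S_{\rm f}$.

A vector *matches* $X$ if it lies within distance $(1+\delta)\sqrt\ell$ of $X$ and within angle $\arcsin e^{\delta-C}$ of $X$. Matching $Y$ is defined likewise, with $C_{\rm f}$ in place of $C$.

Let $n,n'$ be independent standard Gaussian vectors. By Gaussian concentration, $X+n$ matches $X$ and $Y+n'$ matches $Y$, except with probability exponentially small in $\ell$. For labels $c$ and $c'=(X',Y')$, define
$$
\pi_1(c,c')=\Pr\{X+n\text{ matches }X'\},\qquad
\pi(c,c')=\pi_1(c,c')\Pr\{Y'+n'\text{ matches }Y\}.
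$$
These functions are continuous and depend only on $\langle X,X'\rangle$ and $\langle Y,Y'\rangle$. Hence they are symmetric. Averages over a uniformly distributed $c'$, written $\operatorname{av}$, do not depend on $c$.

For large $\ell$ we have $\pi(c,c)\ge1/2$. Shifting the Gaussian mean and applying the Cauchy–Schwarz inequality gives
$$
\pi(c,c')\ge\tfrac14e^{-|c-c'|^2}. \tag{9}
$$
Proposition 2 gives
$$
\operatorname{av}\pi_1\le e^{-(\ell-1)(C-\delta)},\qquad
\operatorname{av}\pi\le e^{-(\ell-1)(C+C_{\rm f}-2\delta)}. \tag{10}
$$

We claim that for small $\delta$ there are $\theta\in(0,1]$ and $\alpha>2\lambda$ such that
$$
4M\operatorname{av}(\pi^\theta)\le e^{-\theta\alpha\ell}\qquad\text{for all large }\ell. \tag{11}
$$
Under (5), this follows from (10) with $\theta=1$. If $\lambda<1/4$, then (4) implies (5), because
$$
1+S+S_{\rm f}>1+(2\sqrt\lambda+\sqrt2)^2\ge3+15\lambda\ge e^{6\lambda}.
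$$

It remains to treat (4) with $\lambda\ge1/4$. Put
$$
\Lambda(r)=\tfrac12\Big(\sqrt{D(r)}-\sqrt2(1+\delta)\Big)_+^2,
$$
and choose $\delta$ so that $\Lambda(\lambda)>2\lambda$. By Proposition 1, $\Lambda$ is convex and $-\Lambda'(\lambda)\ge\sqrt{\lambda D(\lambda)}\ge1$. With $\theta=-1/\Lambda'(\lambda)$, convexity gives
$$
\theta\Lambda(r)\ge\theta\Lambda(\lambda)+\lambda-r\qquad(r\ge0).
$$

Define $r_1=\big(\frac12\ln(\ell S/|X-X'|^2)\big)_+$, and define $r_2$ in the same way from $S_{\rm f},Y,Y'$. Then $|c-c'|^2\ge\ell D(r_1+r_2)$.

For both matches to occur, $(n,n')$ must lie within $(1+\delta)\sqrt{2\ell}$ of a fixed vector of norm $|c-c'|$. The Gaussian tail bound in the direction of that vector gives $\pi\le e^{-\ell\Lambda(r_1+r_2)}$. Since $\Lambda\ge0$,
$$
\pi^\theta\le e^{-(\ell-2)(\theta\Lambda(\lambda)+\lambda-r_1-r_2)}.
$$
For uniform $c'$, the variables $r_1,r_2$ are independent. Proposition 2 gives $\Pr\{r_i\ge r\}\le e^{-(\ell-1)r}$ for $r>0$, so $\mathbf Ee^{(\ell-2)r_i}\le\ell$. Therefore
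$$
\operatorname{av}(\pi^\theta)\le\ell^2e^{-(\ell-2)(\theta\Lambda(\lambda)+\lambda)},
$$
and (11) holds for any $\alpha\in(2\lambda,\Lambda(\lambda))$.

**Step 2: A tree code for both links.** A *node* is a finite string over $\{1,\dots,M\}$. Write $u|i$ for the prefix of $u$ of length $i$. For nodes $u,v$ of the same length $j$, let $d(u,v)$ be $j$ minus the length of their longest common prefix.

**Lemma 1.** The nonempty nodes can be given labels $c(u)=(X(u),Y(u))$ such that, for every $u$ of length $j$ and every $1\le d\le j$,
$$
\sum_{v:\,d(u,v)=d}\ \prod_{i=j-d+1}^j\pi\big(c(u|i),c(v|i)\big)\le e^{-\alpha\ell d}, \tag{12}
$$
$$
\sum_{v:\,d(u,v)=1}\pi_1\big(c(u),c(v)\big)\le4M\operatorname{av}\pi_1. \tag{13}
$$

*Proof.* Let $\kappa$ and $\kappa_1$ be the multiples of $\pi^\theta$ and $\pi_1$ that have average $1/(4M)$. Give each unordered pair of nodes of length $j$ with $d(u,v)=d\ge1$ the weight
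$$
\prod_{i=j-d+1}^j\kappa\big(c(u|i),c(v|i)\big)+\mathbf 1_{\{d=1\}}\,\kappa_1\big(c(u),c(v)\big).
$$
For $j=1,2,\dots$ in turn, choose the labels at length $j$ to minimize the total weight at that length. A minimizer exists by compactness.

Let $W(u)$ be the total weight of the pairs that contain $u$. Replacing $c(u)$ by a uniformly random label changes no other pair, so it cannot decrease $W(u)$. If $u'$ is the parent of $u$, averaging over this replacement gives
$$
W(u)\le\frac{MW(u')+2(M-1)}{4M}.
$$
The empty node has $W=0$, so $W\le1$ everywhere by induction. This proves (13). It also proves (12), by (11) and the inequality $\sum\xi_i\le(\sum\xi_i^\theta)^{1/\theta}$ for $\xi_i\ge0$. ∎

**Step 3: The protocol.** Put $K=4(S+S_{\rm f})$, and fix $\varepsilon\in(0,1)$ such that
$$
\alpha':=\alpha-5K\varepsilon>2\lambda.
$$
Let $[c]$ be the label $c$ with every coordinate rounded to the nearest multiple of $1/\ell$. There are $e^{O(\ell\ln\ell)}$ rounded labels, and $[c]=[c']$ implies $|c-c'|\le1$.

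A *report of length $k$* is a list of $k$ pairs, each consisting of a symbol and a rounded label. We represent reports by distinct points of $\mathbb R^{s+1}$, with the empty report at the origin. For length $k\ge1$, the first coordinate is $2\ell k^2$, and the others lie on a grid of spacing $2\ell k$. Counting grid points shows that this can be done with energy at most $e^{O(k\sqrt\ell\ln\ell)}$. Two distinct reports, the longer of which has length $k$, are at least $2\ell k$ apart.

Block $j\ge1$ consists of the times $jL,\dots,(j+1)L-1$. At its start, the transmitter knows the node $u_j=m_1\cdots m_j$ of symbols to be conveyed. The receiver holds a node $v_{j-1}$ of length $j-1$. The block has three phases, and all inputs not specified below are zero.

1. *Data ($\ell$ steps).* The transmitter sends $X(u_j)$. If $j\ge2$, the receiver simultaneously sends $Y(v_{j-1})$.

2. *Alarm (one step).* If the receiver's vector matches $X(v)$ for some child $v$ of $v_{j-1}$, the receiver moves to the first such child. Otherwise it moves to the first child and sends the value $2\ell$, which is an *alarm*. The transmitter *marks* block $j$ if the value it receives exceeds $\ell$. For $j\ge2$, it also marks the block if the vector it received in phase 1 does not match $Y(u_{j-1})$.

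3. *Repair ($s+1$ steps).* Let $k_j$ be the largest $k\in\{0,\dots,j\}$ such that at least $\varepsilon k$ of the blocks $j-k+1,\dots,j$ are marked. The transmitter reports $(m_i,[c(u_i)])$ for $j-k_j<i\le j$. The receiver decodes to the nearest report of length at most $j$, say of length $k$. It overwrites the last $k$ symbols of its node with the reported symbols. It keeps this change only if the $k$ longest prefixes of the new node have the reported rounded labels. The resulting node is $v_j$.

The check in phase 3 ensures that a correctly decoded repair, even one that is too short, leaves labels close to the true ones at all the positions it overwrites.

**Step 4: The probability of an old error.** Fix the symbol sequence. All bounds in this step are uniform in that sequence.

Let $n_j,n_j'$ be the forward and feedback noise vectors in phase 1 of block $j$. Let $\zeta_j\in\mathbb R^{s+2}$ collect the feedback noise of phase 2 and the forward noise of phase 3. Put $\nu_j=\lfloor|\zeta_j|/\ell\rfloor$.

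If $\nu_j=0$, the alarm signal is read correctly. If a report is misdecoded, then both the sent and the decoded report have length at most $\nu_j$. Also, $\Pr\{\nu_j\ge k\}\le2^{(s+2)/2}e^{-\ell^2k^2/4}$, so for large $\ell$,
$$
\mathbf Ee^{\ell^2\nu_j/8}\le2. \tag{14}
$$

Call block $j$ *noisy* if at least one of the following occurs:

- $\nu_j\ge1$;
- $X(u_j)+n_j$ fails to match $X(u_j)$, or matches $X(v)$ for a sibling $v$ of $u_j$;
- $j\ge2$ and $Y(u_{j-1})+n_j'$ fails to match $Y(u_{j-1})$.

By (10), (13) and $C-\delta>\lambda$, a block is noisy with probability at most $e^{-c_0\ell}$, for some $c_0>0$. If $v_{j-1}=u_{j-1}$ and block $j$ is not noisy, then the block has no alarm and no mark, and $v_j=u_j$.

Let $I=\{j-d+1,\dots,j\}$, and let $v$ satisfy $d(u_j,v)=d$. Call $i\in I$ *masked for $v$* if one of the following holds:

- (a) $[c(v|i)]=[c(u_i)]$;
- (b) $i<j$, the vector $X(u_i)+n_i$ matches $X(v|i)$, and $Y(v|i)+n'_{i+1}$ matches $Y(u_i)$.

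Call $I$ *bad* if it contains a noisy block and, in addition, either $\sum_{i\in I}\nu_i\ge\varepsilon d$ or some such $v$ has at most $1+4\varepsilon d$ unmasked indices. Whether $I$ is bad depends only on the noise in the blocks of $I$.

**Lemma 2.** If $d(u_j,v_j)=d\ge1$, then $I$ is bad.

*Proof.* Suppose that no block of $I$ is noisy. Then every repair in $I$ overwrites a suffix with true symbols. Such a repair either corrects the node or leaves the position of its first wrong symbol unchanged. A correct node stays correct. Hence $v_j$ is either correct or has a wrong symbol at a position at most $j-d$. Both cases contradict $d(u_j,v_j)=d$.

Now suppose that $\sum_{i\in I}\nu_i<\varepsilon d$. If at least $\varepsilon d$ blocks of $I$ were marked, we would have $k_j\ge d>\nu_j$, and the last report would be decoded correctly. The first $j-k_j$ symbols are untouched by that repair, and they are correct in $v_j$. The repair would therefore produce $u_j$ and be kept, which is a contradiction. So fewer than $\varepsilon d$ blocks of $I$ are marked.

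Take $v=v_j$, and consider $i\in I$ with $i<j$. There are two cases.

*Some kept repair overwrote position $i$.* Consider the last such repair, which occurred in a block of $I$. The prefix of length $i$ did not change afterwards. If that report was decoded correctly, then (a) holds. Misdecoded reports in $I$ overwrite fewer than $\varepsilon d$ positions in total.

*No kept repair overwrote position $i$.* Then $v|i=v_i$, and this is the child chosen in phase 2 of block $i$. Hence (b) holds unless block $i$ is marked, block $i+1$ is marked, or $\nu_i\ge1$. These exceptions cover fewer than $3\varepsilon d$ indices.

Including $i=j$, at most $1+4\varepsilon d$ indices are unmasked. ∎

We now bound the probability that $I$ is bad. By (14),
$$
\Pr\Big\{\sum_{i\in I}\nu_i\ge\varepsilon d\Big\}\le2^de^{-\varepsilon\ell^2d/8}.
$$
For the other alternative, fix $v$ and write $\pi^{(i)}=\pi(c(u_i),c(v|i))$. For $J\subseteq I\setminus\{j\}$, condition (b) holds throughout $J$ with probability $\prod_{i\in J}\pi^{(i)}$.

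We need only consider sets $J$ such that at most $1+4\varepsilon d$ indices of $I\setminus J$ violate (a). Any two labels have squared distance at most $K\ell$. For these $J$, inequality (9) therefore gives
$$
\prod_{i\in J}\pi^{(i)}\le(4e)^de^{K\ell(1+4\varepsilon d)}\prod_{i\in I}\pi^{(i)}.
$$
Sum over the at most $2^d$ sets $J$, and then over $v$ using (12). Since a bad interval also contains a noisy block, we obtain, for large $\ell$ and all $d$,
$$
\Pr\{I\text{ is bad}\}\le\min\big\{2e^{K\ell-\alpha'\ell d},\ de^{-c_0\ell}\big\}. \tag{15}
$$

**Step 5: The power constraints.** Call an interval *faulty* if it is bad or consists of a single noisy block. Use the first bound of (15) for $d\ge2K/\alpha'$, and the second otherwise. This gives a constant $c_1>0$ such that an interval of length $d$ is faulty with probability at most $e^{-c_1\ell d}$. Given the symbol sequence, these events are independent for disjoint intervals.

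If block $i$ has an alarm or a mark, then either it is noisy or $v_{i-1}\ne u_{i-1}$. By Lemma 2, a faulty interval then ends at $i$ or at $i-1$. The expected energy in phase 2 is thus $O(\ell^2e^{-c_1\ell})$.

Suppose that $k_j=k\ge1$. Then at least $\varepsilon k/2$ of the indices $j-k,\dots,j$ are right endpoints of faulty intervals. Repeatedly take the rightmost such endpoint not yet covered, together with a faulty interval ending there. This produces disjoint faulty intervals of total length at least $\varepsilon k/2$. A union bound over such families gives
$$
\Pr\{k_j=k\}\le e^{-c_1\varepsilon\ell k/4}\Big(1+\sum_{d\ge1}e^{-c_1\ell d/2}\Big)^{k+1}\le2^{k+1}e^{-c_1\varepsilon\ell k/4}.
$$
A report of length $k$ has energy $e^{O(k\sqrt\ell\ln\ell)}$. The expected energy in phase 3 therefore tends to zero as $\ell\to\infty$, uniformly in $j$. So (3) holds in phases 2 and 3 for large $\ell$.

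In phase 1, the matrix $\mathbf EX(u_j)X(u_j)^\top$ has trace $\ell S$. By Proposition 3, there is a deterministic orthogonal matrix $Q_j$ such that every coordinate of $Q_jX(u_j)$ has second moment $S$. The transmitter applies $Q_j$, and the receiver applies its inverse. The noise is isotropic, so the law of the protocol is unchanged. Treating $Y(v_{j-1})$ in the same way gives (3) at all times.

**Step 6: The quantizer and the estimate.** We have $x((j+1)L)=Ax(jL)+\tilde w_j$, where the $\tilde w_j$ are identically distributed Gaussian variables. Start with the prediction $\xi_1=0$ and the range $\Delta_1=1$. Put $e_j=x(jL)-\xi_j$.

- If $|e_j|\le\Delta_j$, divide $[-\Delta_j,\Delta_j]$ into $M-1$ equal cells. Let $m_j$ be the index of the cell containing $e_j$, and let $q_j$ be its midpoint. Set $\Delta_{j+1}=\max\{1,\Delta_j/2\}$.
- Otherwise, set $m_j=M$, $q_j=0$ and $\Delta_{j+1}=2|A|\Delta_j$.

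In both cases, set $\xi_{j+1}=A(\xi_j+q_j)$. Then $\xi_{j+1}$ and $\Delta_{j+1}$ are functions of $u_j$.

Choose $p\ge1$ with $(2|A|)^{1/p}\le3/2$, and define
$$
V_j=\Delta_j^{1/p}\max\{1,4|e_j|/\Delta_j\}.
$$
In the first case, $|e_{j+1}|\le\Delta_{j+1}/4+|\tilde w_j|$, and so
$$
V_{j+1}\le2^{-1/p}V_j+1+4|\tilde w_j|.
$$
In the second case, $|e_{j+1}|\le|A||e_j|+|\tilde w_j|$, and so
$$
V_{j+1}\le\tfrac34V_j+4|\tilde w_j|.
$$
By Minkowski's inequality, every moment of $V_j$ is bounded in $j$. Since $\Delta_j\le V_j^p$ and $|e_j|\le V_j^p$, both $\mathbf E\Delta_j^2$ and $\mathbf Ee_j^2$ are bounded.

The receiver runs the same recursion on $v_j$ and obtains $\hat\xi_{j+1}$. During block $j+1$, it outputs
$$
\hat x(t)=a^{t-(j+1)L}\hat\xi_{j+1}.
$$
Before time $2L$, it outputs zero.

If $d(u_j,v_j)=d\ge1$, the two recursions have the same state at index $i=j-d+1$. A range grows by at most the factor $2|A|$ per block. Hence
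$$
|\hat\xi_{j+1}-\xi_{j+1}|\le\sum_{r=0}^{d-1}|A|^{d-r}\cdot2(2|A|)^r\Delta_i\le2(2|A|)^d\Delta_i .
$$
The bound (15) holds conditionally on the source. With Lemma 2, it gives
$$
\mathbf E|\hat\xi_{j+1}-\xi_{j+1}|^2\le8e^{K\ell}\Big(\sup_i\mathbf E\Delta_i^2\Big)\sum_{d\ge1}\big(4A^2e^{-\alpha'\ell}\big)^d .
$$
The series converges for large $\ell$, because $\ln(4A^2)=\ell(2\lambda+o(1))$ and $\alpha'>2\lambda$. Fix such an $\ell$. The mean square error is then bounded at the beginnings of the blocks, and therefore at all times. ∎

### Proof of Theorem 2

Suppose that the exponential lower bound on $J_T$ fails for every $c>0$. Along some sequence of horizons $T\to\infty$, there are then filters with
$$
\max_{1\le t\le T}\mathbf E|x(t)-\hat x(t)|^2\le e^{o(T)}. \tag{16}
$$
We derive (6)–(8) from (16).

**Step 1: Proof of (6).** Put $I_t=h(y(t)\mid y^{t-1})-h(n(t))$. The power constraint gives $I_t\le C$. The noise $n(t)$ is independent of $(x(T),y^{t-1},z(t))$, and the variance of $x(T)$ is at least $b^2a^{2(T-1)}$. The chain rule and (16) now give
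$$
\sum_{t<T}I_t\ge I(x(T);y^{T-1})\ge\lambda T-o(T). \tag{17}
$$
Hence $C\ge\lambda$, which is (6).

**Step 2: Exchanging the receivers of two runs.** Let $\mathcal F_\tau$ be generated by $x^{\tau-1},y^{\tau-1},y_{\rm f}^{\tau-1}$, with $\mathcal F_0$ trivial. Fix a window $\tau\le t<\tau'$, and condition on $\mathcal F_\tau$. The records of the transmitter and the receiver are
$$
\mathcal T=\big(x(\tau),\dots,x(\tau'),y_{\rm f}(\tau),\dots,y_{\rm f}(\tau'-1)\big),\qquad
\mathcal R=\big(y(\tau),\dots,y(\tau'-1)\big).
$$
Restricted to the window, the vector $p=(z,y_{\rm f})$ is a function of $\mathcal T$, and $q=(y,\phi)$ is a function of $\mathcal R$.

Let $U$ consist of a function of $\mathcal T$ and a function of $\mathcal R$. Let $\mu$ be the conditional law of $(\mathcal T,\mathcal R)$ given $\mathcal F_\tau$ and $U$. For $B>0$, define
$$
\mathcal E=\{|x(\tau')-\hat x(\tau')|>B\}.
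$$
For two runs, indexed by 1 and 2, put
$$
\Xi=\langle p_1-p_2,\ q_1-q_2\rangle .
$$
Let $\mathcal A$ be the event that neither run lies in $\mathcal E$ and that $|x_1(\tau')-x_2(\tau')|>2B$.

**Lemma 3.** Almost surely,
$$
\mathbf E_{\mu\otimes\mu}e^{-\Xi}=1,\qquad\mathbf E_{\mu\otimes\mu}\big[\mathbf 1_{\mathcal A}e^{-\Xi}\big]\le\mu(\mathcal E)^2 .
$$

*Proof.* Given $\mathcal F_\tau$ and the states, the channel outputs in the window have density
$$
\prod_t\gamma\big(y(t)-z(t)\big)\,\gamma\big(y_{\rm f}(t)-\phi(t)\big).
$$
Expanding the squares shows that the law of $(\mathcal T,\mathcal R)$ has density proportional to $e^{\langle p,q\rangle}$ with respect to a product measure. Conditioning a product measure on $U$ leaves a product measure. By Bayes' rule, $\mu$ therefore has the same form.

Thus $\mu\otimes\mu$ has density proportional to $e^{\langle p_1,q_1\rangle+\langle p_2,q_2\rangle}$. Multiplication by $e^{-\Xi}$ turns this into $e^{\langle p_1,q_2\rangle+\langle p_2,q_1\rangle}$. This is the law under which $(\mathcal T_1,\mathcal R_2)$ and $(\mathcal T_2,\mathcal R_1)$ are independent samples of $\mu$.

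The state $x(\tau')$ is determined by $\mathcal T$, and $\hat x(\tau')$ is determined by $\mathcal R$. On $\mathcal A$, the triangle inequality places both exchanged pairs in $\mathcal E$. ∎

**Step 3: Proof of (7).** Let $F_t$ be the conditional distribution function of $y(t)$ given $y^{t-1}$. It is smooth and strictly increasing. Define
$$
\psi_t=F_t^{-1}\circ\Phi,\qquad G(t)=\psi_t^{-1}(y(t)),\qquad\sigma(t)=\psi_t'(G(t))=\frac{\gamma(G(t))}{F_t'(y(t))}.
$$
The $G(t)$ are independent standard normal variables, and $G^t$ and $y^t$ determine each other.

The function $\gamma\circ\Phi^{-1}$ is concave, and $F_t(y)=\mathbf E[\Phi(y-z(t))\mid y^{t-1}]$. Jensen's inequality gives $F_t'\le\gamma\circ\Phi^{-1}\circ F_t$. Together with the definition of $I_t$ and Proposition 4, this shows that
$$
\sigma(t)\ge1,\qquad\mathbf E\ln\sigma(t)=I_t,\qquad\mathbf E\sigma(t)=\mathbf E\,y(t)G(t). \tag{18}
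$$

Fix $\varepsilon\in(0,1)$ and put $k=\lfloor\varepsilon T\rfloor$. In Step 2, take
$$
\tau=0,\qquad\tau'=T,\qquad U=(G(k),\dots,G(T-1)),\qquad B=|a|^{T-k/2}.
$$
Draw $U$, and then draw two conditionally independent runs. Each run has the true law. The vector $G_2^{k-1}$ is independent of run 1, and $y_2^t$ is a function of $G_2^{k-1}$ and $y_1^t$. We bound $\mathbf E\Xi$ from both sides.

*Lower bound.* Put $\check x=a^{T-k}\hat x_2(k)$, which is a function of $G_2^{k-1}$. By (16),
$$
\mathbf E|x_2(T)-\check x|^2\le a^{2(T-k)}e^{o(T)},
$$
so $|x_2(T)-\check x|\le B$ with probability tending to one. The variable $x_1(T)$ is Gaussian, independent of $\check x$, and has standard deviation at least $|b||a|^{T-1}$. Hence $|x_1(T)-\check x|>3B$ with probability tending to one.

Also, $\Pr(\mathcal E)\le e^{o(T)}B^{-2}\to0$. By Markov's inequality, the event
$$
\mathcal A'=\mathcal A\cap\{\mu(\mathcal E)\le T\Pr(\mathcal E)\}
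$$
has probability tending to one. Lemma 3 gives $\mathbf E[\mathbf 1_{\mathcal A'}e^{-\Xi}]\le e^{o(T)}B^{-4}$ and $\mathbf Ee^{-\Xi}=1$. Applying Jensen's inequality on $\mathcal A'$ and on its complement yields
$$
\mathbf E\Xi\ge\Pr(\mathcal A')\big(4\ln B-o(T)\big)-\ln2=4\lambda(1-\varepsilon/2)T-o(T). \tag{19}
$$

*Upper bound.* We suppress the time argument. By symmetry of the two runs,
$$
\tfrac12\mathbf E\Xi=\sum_{t<T}\big(\mathbf Ez^2+\mathbf E\phi^2-\mathbf Ez_1y_2-\mathbf Ey_{{\rm f},1}\phi_2\big).
$$
The noise $n_{{\rm f},1}(t)$ is independent of $y_2^t$. Hence
$$
\mathbf Ey_{{\rm f},1}\phi_2=\mathbf E\phi_1\phi_2=\mathbf E\big(\mathbf E[\phi\mid U]\big)^2\ge0 .
$$
For $t<k$, independence gives $\mathbf Ez_1y_2=(\mathbf Ez)^2\ge0$.

For $t\ge k$, write $\bar\sigma=\mathbf E\sigma$. The variable $G(t)$ is a function of $U$ with unit variance. By the Cauchy–Schwarz inequality and (18),
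$$
\mathbf Ey_1y_2=\mathbf E\big(\mathbf E[y\mid U]\big)^2\ge\bar\sigma^2 .
$$
Next, $y_2=\psi_{t,2}\circ\psi_{t,1}^{-1}(z_1+n_1)$, and $n_1(t)$ is independent of $(z_1(t),y_1^{t-1},G_2^{k-1})$. Apply Proposition 4 conditionally on these variables. Then apply Proposition 5 conditionally on $U$, followed by Jensen's inequality. This gives
$$
\mathbf En_1y_2=\mathbf E\frac{\sigma_2}{\sigma_1}=\mathbf E\big(\mathbf E[\sigma\mid U]\,\mathbf E[\sigma^{-1}\mid U]\big)\le1+2(\bar\sigma-e^{I_t}).
$$
Since $\bar\sigma\ge e^{I_t}\ge1$, we obtain
$$
\mathbf Ez_1y_2\ge\bar\sigma^2-2\bar\sigma-1+2e^{I_t}\ge e^{2I_t}-1 .
$$
By (17), $\sum_{k\le t<T}I_t\ge(\lambda-\varepsilon C)T-o(T)$. Convexity of the exponential now gives
$$
\tfrac12\mathbf E\Xi\le\big(S+S_{\rm f}+1-e^{2(\lambda-\varepsilon C)}\big)T+o(T).
$$
Compare this with (19). Letting $T\to\infty$ and then $\varepsilon\to0$ proves (7).

**Step 4: Proof of (8).** Fix $r_1,r_2>0$ and constants $r',r'',D_1,D_2$ such that
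$$
r_1+r_2<r'<r''<\lambda,\qquad D_0:=Se^{-2r_1}+S_{\rm f}e^{-2r_2}<D_1<D_2 .
$$
By continuity, $D_2$ can be taken arbitrarily close to $D(\lambda)$. Put
$$
\beta=(1-r'/r'')(1-D_1/D_2).
$$
Fix an integer $K>2/\beta$, and let $k=\lfloor T/K\rfloor$. For $0\le i<K$, let $z^{(i)}$ and $\phi^{(i)}$ be the input vectors on the segment $ik\le t<(i+1)k$.

We will describe these inputs at a total rate below $\lambda$. We then find a window on which the description is accurate but leaves the state undetermined.

*The description.* By Markov's inequality, all the segment vectors have norm at most $k$ with probability tending to one. Describe longer vectors by zero.

Otherwise, use the covering of Proposition 2 with rate $r_1$. Project $z^{(i)}$ onto the axis of a cap containing its direction, and round the length to an integer. Do the same for $\phi^{(i)}$ with rate $r_2$. Call the results $\bar z^{(i)}$ and $\bar\phi^{(i)}$. This pair takes at most $e^{k(r_1+r_2+o(1))}$ values. Its total squared error is at most $\chi_i+1$, where
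$$
\chi_i=e^{-2r_1}|z^{(i)}|^2+e^{-2r_2}|\phi^{(i)}|^2,\qquad\mathbf E\chi_i\le D_0k .
$$

Let $U_m$ be the description of the first $m$ segments. For $j\le m$, let $\rho_{j,m}$ be $\Pr\{U_m=u\mid\mathcal F_{jk}\}$ evaluated at $u=U_m$. Counting the values of $U_m$ shows that, with probability tending to one,
$$
\rho_{0,m}\ge e^{-r'km}\qquad\text{for all }1\le m\le K. \tag{20}
$$

*Choosing the window.* With probability at least $1-D_0/D_1$, we have $\sum_i\chi_i\le D_1Kk$. Consider an outcome for which this inequality, (20) and the norm bounds all hold.

Choose $m\in\{0,\dots,K\}$ to minimize $\sum_{i<m}(\chi_i-D_2k)$. The minimum is at most $-(D_2-D_1)Kk$, and each term is at least $-D_2k$. Hence $m\ge(1-D_1/D_2)K$. By minimality,
$$
\sum_{j\le i<m}\chi_i\le D_2k(m-j)\qquad\text{for every }j<m.
$$

Put $j_*=\lceil mr'/r''\rceil$. By (20),
$$
\prod_{j<j_*}\frac{\rho_{j+1,m}}{\rho_{j,m}}\le e^{r'km}\le e^{r''kj_*}.
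$$
So some $j<j_*$ satisfies
$$
\rho_{j+1,m}\le e^{r''k}\rho_{j,m}. \tag{21}
$$
For this $j$, we have $m-j\ge\beta K$.

There are at most $K^2$ pairs $(j,m)$. For each large $T$, one deterministic pair is therefore selected with probability bounded away from zero. Fix that pair, and in Step 2 take
$$
\tau=jk,\qquad\tau'=mk,\qquad d=\tau'-\tau,\qquad U=U_m,\qquad B=|a|^{d-k}.
$$
Given $\mathcal F_\tau$, the variable $U$ has the form required in Step 2, since $\bar z$ is a function of $\mathcal T$ and $\bar\phi$ is a function of $\mathcal R$.

Let $\tilde x=\mathbf E[x(\tau')\mid\mathcal F_{\tau+k}]$. The difference $x(\tau')-\tilde x$ has standard deviation $O(B)$. Given $\mathcal F_\tau$, the variable $\tilde x$ is Gaussian with standard deviation at least $|b||a|^{d-1}$.

Let $\mathcal G$ be the event that (21) holds, $\mathcal E$ does not occur, and
$$
|z-\bar z|^2+|\phi-\bar\phi|^2\le D_2d+K,\qquad|n|^2+|n_{\rm f}|^2\le2d+d^{2/3},\qquad|x(\tau')-\tilde x|\le TB .
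$$
Here all vectors are restricted to the window. The last two inequalities hold with probability tending to one, and $\Pr(\mathcal E)\le e^{o(T)}B^{-2}\to0$. Thus $\Pr(\mathcal G)\ge2\eta$ for large $T$, where $\eta>0$ does not depend on $T$.

It follows that $\mu(\mathcal G)\ge\eta$ with probability at least $\eta$. On the other hand, $\mu(\mathcal E)>T\Pr(\mathcal E)$ with probability at most $1/T$. We can therefore fix a past and a value $u$ of $U$ for which
$$
\mu(\mathcal G)\ge\eta,\qquad\mu(\mathcal E)\le e^{o(T)}B^{-4}. \tag{22}
$$
Let $\mu'=\mu(\,\cdot\mid\mathcal G)$, and draw two independent runs from $\mu'$.

*The states are far apart.* Given $\mathcal F_\tau$, conditioning on $U=u$ multiplies the law on $\mathcal F_{\tau+k}$ by
$$
\frac{\Pr\{U=u\mid\mathcal F_{\tau+k}\}}{\Pr\{U=u\mid\mathcal F_\tau\}}.
$$
On $\mathcal G$, this ratio is at most $e^{r''k}$ by (21). So, for every interval $H$ of length $4(T+1)B$,
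$$
\mu'\{\tilde x\in H\}\le\eta^{-1}e^{r''k}\Pr\{\tilde x\in H\mid\mathcal F_\tau\}=O\big(Te^{-(\lambda-r'')k}\big)\to0 .
$$
For two runs in $\mathcal G$, the inequality $|x_1(\tau')-x_2(\tau')|\le2B$ implies $|\tilde x_1-\tilde x_2|\le2(T+1)B$. Consequently,
$$
\omega:=(\mu'\otimes\mu')(\mathcal A)\to1 .
$$

*The signals are close.* Define
$$
Z=\tfrac12(p+q)-(\bar z,\bar\phi)=\big(z-\bar z+\tfrac12n,\ \phi-\bar\phi+\tfrac12n_{\rm f}\big).
$$
On $\mathcal G$ we have $|Z|\le R$, where
$$
R=\sqrt{D_2d+K}+\tfrac12\sqrt{2d+d^{2/3}}=\big(\sqrt{D_2}+1/\sqrt2+o(1)\big)\sqrt d .
$$
The two runs share $(\bar z,\bar\phi)$. The inequality $\langle v,v'\rangle\le|v+v'|^2/4$ thus gives $\Xi\le|Z_1-Z_2|^2$. Since $Z_1$ and $Z_2$ are independent and identically distributed,
$$
\mathbf E_{\mu'\otimes\mu'}|Z_1-Z_2|^2\le2R^2 .
$$
Lemma 3 and Jensen's inequality on $\mathcal A$ now yield
$$
\mu(\mathcal E)^2\ge\eta^2\,\mathbf E_{\mu'\otimes\mu'}\big[\mathbf 1_{\mathcal A}e^{-|Z_1-Z_2|^2}\big]\ge\eta^2\omega\,e^{-2R^2/\omega}.
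$$
Comparing with (22), we obtain
$$
4\lambda(d-k)\le2d\big(\sqrt{D_2}+1/\sqrt2\big)^2+o(T).
$$
Since $d\ge\beta Kk$, dividing by $2d$ and letting $T\to\infty$ gives
$$
2\lambda\Big(1-\frac1{\beta K}\Big)\le\big(\sqrt{D_2}+1/\sqrt2\big)^2 .
$$
Let $K\to\infty$, and then let $D_2\to D(\lambda)$. This proves (8). ∎
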